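\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Rbar}{\overline{\mathbb R}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
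\newcommand{\uH}{\underline H_G}
\newcommand{\psito}{\xrightarrow{\psi}}
\newcommand{\backlink}[1]{\par\smallskip\noindent
  \emph{\hyperref[#1]{Back to the statement.}}}

\title{Two-Regime Cutoff Profiles under Convex Loss:\\
A Short Proof of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cutoff divides a loss distribution into two regimes, and its profile value
is the least convex residual loss attainable with one level in each regime.
Nistor and Popescu proved that this profile, with a boundary atom given to
the cheaper regime, epi-converges under \(\psi\)-weak convergence of the
laws.  We prove their theorem in full by applying Fatou's lemma twice on a
quantile coupling.  For the lower bound we take limits of the levels, allowing
infinite values.  For the upper bound we move the cutoff by an explicit
amount that exceeds the coupling error with high probability.  Atoms and
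infinite cutoffs are covered by the same argument, and no continuity theory
for the optimized one-regime cost is needed.  We recover the convergence of
minimum values, cutoffs, and levels, and extend the theorem to any finite
number of ordered regimes.
\end{abstract}

\section{Introduction}\label{sec:intro}

A monetary risk measure reports a loss distribution through a single number
\citep{Artzner1999}.  A two-regime summary reports three: a typical moderate
loss, a typical severe loss, and the point that separates them.  Since the
distribution is usually estimated or discretized, one wants to know whether
this report survives a small change of the law.

For a real loss \(X\) with law \(\mu\) and a convex penalty \(G\), the cost of
cutting at \(c\) is
\begin{equation}\label{eq:intro}
 \inf_{a,b\in\R}
 \E\bigl[G(X-a)\1_{\{X\le c\}}+G(X-b)\1_{\{X>c\}}\bigr].
\end{equation}
Minimizing over \(c\) is the two-point case of scalar quantization
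\citep{Lloyd1982,GrafLuschgy2000}.  As a function of \(c\), the cost
\eqref{eq:intro} may jump at an atom of \(\mu\).  The relaxed profile gives
such an atom to whichever regime makes the total smaller.

The result reproved here is due to \citet[Theorem~4.11]{NistorPopescu2026}:
relaxed profiles epi-converge whenever the laws converge weakly together with
one moment adapted to \(G\).  Theirs is the only earlier proof that we know.
It first establishes existence of one-regime centers, continuity of the
optimized cost in the measure, convergence of moving restrictions, and
one-sided regularity of the profile.  It then extracts limits of the
restricted measures, which may share an atom, and compares the shared atom
with the whole-atom assignments by concavity.  Recovery sequences come from a
diagonal construction, and infinite cutoffs have their own argument.  For
quadratic loss, the same authors compute the effect of moving one atom across
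the cut in \citet{NistorPopescuQuadratic}.

Our tools are classical.  Consistency of \(k\)-means goes back to
\citet{Pollard1981}, and \citet{CuestaMatran1988} approached it through an
almost sure representation of the laws.  Combining a compactified parameter
space with semicontinuity is the method of \citet{Wald1949}; see
\citet[Section~5.2.1]{vanderVaart1998}.  Applying Fatou's lemma below a
varying envelope is the device of \citet{Pratt1960}.  General conditions for
epi-convergence of expectations under changing laws are given by
\citet{ArtsteinWets1994} and \citet{FeinbergKasyanovRoyset2023}, and our lower
bound is an elementary instance of the parametric Fatou principle in the
latter paper.  Its pointwise upper condition for weakly convergent laws fails
at a boundary atom where the two losses differ, because points on both sides
of the moving cutoff approach the atom.  For discontinuous integrands,
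\citet{TianRoyset2025} tune an approximation to the perturbation of the law,
which is close in spirit to our shift of the cutoff.

The contribution of this note is a direct argument that never passes to the
limit in a restricted measure.  We pass to the limit in the two levels.  Once
they are fixed at \(a\) and \(b\), every part of an atom at \(c\) pays at least
\(\min\{G(c-a),G(c-b)\}\) per unit mass, and giving the whole atom to one
regime pays exactly this.  That observation yields the lower bound.  For the
upper bound, we move the cutoff just far enough that almost all the mass
approximating the atom lands on the desired side.

Section~\ref{sec:framework} fixes the setting.
Section~\ref{sec:stability} proves the theorem and states its consequences
and its extension to several cutoffs.  Section~\ref{sec:discussion} compares
the two proofs.  The appendix treats only the consequences and the extension.

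\section{Mathematical framework}\label{sec:framework}

\subsection{Notation and elementary probability tools}

Let \(\Rbar=[-\infty,+\infty]\) carry its compact order topology, let
\(\Rightarrow\) denote weak convergence, and let \(\mu|_B\) be the restriction
of \(\mu\) to \(B\).  We rely on two textbook facts.

\emph{Quantile coupling.}  If \(\mu_n\Rightarrow\mu\) are probability laws on
\(\R\), their quantile functions \(X_n,X\), viewed as real random variables on
\((0,1)\), have laws \(\mu_n,\mu\) and satisfy \(X_n\to X\) almost surely
\citep[Theorem~25.6]{Billingsley1995}.

\emph{Fatou's lemma.}  If \(Z_n\ge0\), then
\(\E[\liminf_nZ_n]\le\liminf_n\E Z_n\).  Passing to an almost surely
convergent subsequence shows that also \(\E Z\le\liminf_n\E Z_n\) when
\(Z_n\to Z\) in probability.

\subsection{The loss and the \texorpdfstring{\(\psi\)}{psi}-weak topology}

The hypotheses and definitions are those of \citet{NistorPopescu2026}.

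\begin{assumption}\label{ass:G}
The function \(G:\R\to[0,\infty)\) is convex, vanishes exactly at \(0\), and
tends to \(+\infty\) at both ends of the line.
\end{assumption}

Put \(G(\pm\infty)=+\infty\).  Then \(G:\Rbar\to[0,\infty]\) is continuous, so
\begin{equation}\label{eq:cont}
 G(x_n-m_n)\to G(x-m)
 \qquad\text{if }x_n\to x\in\R\text{ and }m_n\to m\in\Rbar.
\end{equation}
Fix \(\eta>0\) and set \(\psi(x)=1+G((1+\eta)x)\).  For real \(m\), convexity
gives the bound of \citet[Eq.~(2)]{NistorPopescu2026},
\begin{equation}\label{eq:dom}
 G(x-m)\le\frac{G((1+\eta)x)}{1+\eta}
 +\frac{\eta}{1+\eta}\,G\Bigl(-\frac{1+\eta}{\eta}\,m\Bigr)
 \le C_m\psi(x),
\end{equation}
with \(C_m=1+G(-(1+\eta)m/\eta)\).

\begin{definition}[\(\psi\)-weak convergence]
Let \(\cP_\psi\) be the set of probability laws on \(\R\) that integrate
\(\psi\).  In \(\cP_\psi\), the notation \(\mu_n\psito\mu\) means that
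\(\mu_n\Rightarrow\mu\) and \(\int\psi\,d\mu_n\to\int\psi\,d\mu\).
\end{definition}

\subsection{From actions to cutoff profiles}

For \(c\in\Rbar\), the two possible lower cells are
\[
 L_c^\le=\{x\in\R:x\le c\},\qquad L_c^<=\{x\in\R:x<c\}.
\]
For a finite measure \(\nu\), put
\(\cV_G(\nu)=\inf_{m\in\R}\int G(x-m)\,\nu(dx)\).

\begin{definition}[Cutoff profiles]
For \(\mu\in\cP_\psi\), \(c\in\Rbar\), and \(\sigma\in\{\le,<\}\), the raw and
relaxed profiles are
\[
 H_G^\sigma(\mu,c)
 =\cV_G(\mu|_{L_c^\sigma})+\cV_G(\mu|_{\R\setminus L_c^\sigma}),
 \qquad
 \uH(\mu,c)=\min\{H_G^\le(\mu,c),H_G^<(\mu,c)\}.
\]
\end{definition}

These numbers are finite by \eqref{eq:dom}, and they equal \(\cV_G(\mu)\) at
\(c=\pm\infty\).

An \emph{action} is a tuple \(\theta=(a,b,c,\sigma)\) with \(a,b,c\in\Rbar\).
Its encoding \(q_\theta\) equals \(a\) on \(L_c^\sigma\) and \(b\) elsewhere,
and its cost is \(R(\mu,\theta)=\int G(x-q_\theta(x))\,\mu(dx)\).  The two
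levels occur in separate integrals, so
\begin{equation}\label{eq:inf}
 H_G^\sigma(\mu,c)
 =\inf_{a,b\in\R}R\bigl(\mu,(a,b,c,\sigma)\bigr)
 =\inf_{a,b\in\Rbar}R\bigl(\mu,(a,b,c,\sigma)\bigr).
\end{equation}
The second equality holds because an infinite level costs \(+\infty\) on a
cell of positive mass, while every level costs zero on a null cell.

\section{Stability of the cutoff profile}\label{sec:stability}

\subsection{Epi-convergence at atoms}

\begin{theorem}[Epi-convergence of relaxed profiles
{\citep[Theorem~4.11]{NistorPopescu2026}}]\label{thm:epi}
Let \(\mu_n\psito\mu\).  Then \(\uH(\mu_n,\cdot)\) epi-converges to
\(\uH(\mu,\cdot)\) on \(\Rbar\).  More precisely, for each \(c\in\Rbar\):
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item every sequence \(c_n\to c\) satisfies
 \(\liminf_n\uH(\mu_n,c_n)\ge\uH(\mu,c)\);
\item some sequence \(c_n\to c\) satisfies
 \(\limsup_n\uH(\mu_n,c_n)\le\limsup_nH_G^\le(\mu_n,c_n)\le\uH(\mu,c)\).
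\end{enumerate}
\end{theorem}

\begin{proof}
Let \(X_n\to X\) be the quantile coupling.

\smallskip\noindent\emph{(i) Lower bound.}
By \eqref{eq:inf}, choose actions \(\theta_n=(a_n,b_n,c_n,\sigma_n)\) with
\(R(\mu_n,\theta_n)\le\uH(\mu_n,c_n)+1/n\).  Pass to a subsequence along which
\(\uH(\mu_n,c_n)\) tends to its lower limit and \((a_n,b_n)\to(a,b)\) in
\(\Rbar^2\).  Let \(\theta=(a,b,c,\sigma)\), where, for finite \(c\), the
convention \(\sigma\) gives the point \(c\) the cheaper level:
\[
 G(c-q_\theta(c))=\min\{G(c-a),G(c-b)\}.
\]
For infinite \(c\), either convention will do.  Almost surely,
\[
 \liminf_nG\bigl(X_n-q_{\theta_n}(X_n)\bigr)\ge G\bigl(X-q_\theta(X)\bigr).
\]
Indeed, \(q_{\theta_n}(X_n)\) is eventually \(a_n\) if \(X<c\), is eventually
\(b_n\) if \(X>c\), and is always one of the two if \(X=c\).  In each case
\eqref{eq:cont} gives the inequality.  Fatou's lemma and \eqref{eq:inf} now
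yield
\begin{equation}\label{eq:fatou}
 \liminf_nR(\mu_n,\theta_n)\ge R(\mu,\theta)\ge\uH(\mu,c).
\end{equation}

\smallskip\noindent\emph{(ii) Recovery.}
Choose \(\sigma\) with \(H_G^\sigma(\mu,c)=\uH(\mu,c)\), and set
\begin{equation}\label{eq:shift}
 h_n=\Bigl(\tfrac1n+\E\min\{|X_n-X|,1\}\Bigr)^{1/2},\qquad
 c_n=\begin{cases}
  c+h_n,&\text{if \(\sigma\) is \(\le\)},\\
  c-h_n,&\text{if \(\sigma\) is \(<\)}.
 \end{cases}
\end{equation}
Then \(h_n\to0\), and Markov's inequality gives
\(\Prob(|X_n-X|\ge h_n)\le h_n\) once \(h_n\le1\).  Put
\(A_n=\{X_n\le c_n\}\) and \(A=\{X\in L_c^\sigma\}\).  These events coincide
when \(c\) is infinite.  When \(c\) is finite and \(|X_n-X|<h_n\), they agree
on \(\{X=c\}\), by the direction of the shift, and on
\(\{|X-c|\ge2h_n\}\).  Hence, for large \(n\),
\begin{equation}\label{eq:cells}
 \Prob(A_n\mathbin\triangle A)\le h_n+\Prob(0<|X-c|<2h_n)\longrightarrow0.
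\end{equation}
For fixed \(a,b\in\R\), it follows that
\[
 Y_n:=G(X_n-a)\1_{A_n}+G(X_n-b)\1_{A_n^c}
 \longrightarrow
 Y:=G(X-a)\1_A+G(X-b)\1_{A^c}
\]
in probability.  By \eqref{eq:dom}, \(C\psi(X_n)-Y_n\ge0\) for
\(C=\max\{C_a,C_b\}\).  Apply Fatou's lemma to these variables and cancel
\(C\,\E\psi(X)=\lim_nC\,\E\psi(X_n)<\infty\) to obtain
\[
 \limsup_nH_G^\le(\mu_n,c_n)\le\limsup_n\E Y_n\le\E Y.
\]
The sequence \((c_n)\) does not depend on \(a,b\), and the infimum of \(\E Y\)
over \(a,b\in\R\) is \(H_G^\sigma(\mu,c)=\uH(\mu,c)\).
\end{proof}

\begin{remark}[Where the hypotheses enter]
Convergence of the \(\psi\)-moments is used only in (ii).  Convexity is used
only for the continuity of \(G\) and for \eqref{eq:dom}, and the location of
the zero of \(G\) plays no role.  Since \(\uH\le H_G^\le\), the theorem also
shows that the raw profiles \(H_G^\le(\mu_n,\cdot)\) epi-converge to
\(\uH(\mu,\cdot)\).
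\end{remark}

\begin{example}[Why the cutoff has to move]
Take \(G(u)=u^2\) and the law \(\mu=(\delta_0+\delta_9+\delta_{10})/3\) used
by \citet{NistorPopescu2026}, for which \(\uH(\mu,9)=1/6\).  Obtain \(\mu_n\)
by replacing \(\delta_9\) with \((\delta_{9-1/n}+\delta_{9+1/n})/2\).  The
fixed cutoff divides this mass, and \(\uH(\mu_n,9)\to82/9\).  The cutoff
\(9-h_n\) of \eqref{eq:shift} eventually leaves both halves in the upper
regime and recovers \(1/6\).
\end{example}

\subsection{Convergence of optimal cutoffs and levels}

The next two statements recover the envelope property in Proposition~4.8,
Corollary~4.12, and Theorem~4.13 of \citet{NistorPopescu2026}.  Write
\(v(\mu)=\inf_{c\in\Rbar}\uH(\mu,c)\), and let \(\cC_G(\mu)\) be the set of
cutoffs attaining this infimum.

\begin{corollary}[Minimum values and optimal cutoffs]\label{cor:argmin}
For \(\mu\in\cP_\psi\), the function \(\uH(\mu,\cdot)\) is the largest
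lower-semicontinuous function below \(H_G^\le(\mu,\cdot)\), and
\(\cC_G(\mu)\) is nonempty and compact.  If \(\mu_n\psito\mu\), then
\(v(\mu_n)\to v(\mu)\).  If also \(\uH(\mu_n,c_n)-v(\mu_n)\to0\), then all
cluster points of \((c_n)\) lie in \(\cC_G(\mu)\).
\end{corollary}

\noindent See Appendix~\ref{app:argmin}.

\begin{corollary}[Cutoffs, levels, and step graphs]\label{cor:joint}
Let \(\mu_n\psito\mu\) and \(\cC_G(\mu)=\{c^\star\}\), where \(c^\star\in\R\),
\(\mu(\{c^\star\})=0\), and \(0<\mu((-\infty,c^\star))<1\).  Suppose that the
infima defining \(\cV_G\) on the lower and upper cells of \(\mu\) at
\(c^\star\) have unique minimizers \(a^\star\) and \(b^\star\).  If actions
\(\theta_n=(a_n,b_n,c_n,\sigma_n)\) with real levels satisfy
\(R(\mu_n,\theta_n)-v(\mu_n)\to0\), then
\[
 (a_n,b_n,c_n)\to(a^\star,b^\star,c^\star).
\]
The functions \(r_n=a_n\1_{(-\infty,c_n)}+b_n\1_{[c_n,\infty)}\) converge to
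\(r=a^\star\1_{(-\infty,c^\star)}+b^\star\1_{[c^\star,\infty)}\) pointwise off
\(c^\star\), in \(L^p_{\rm loc}(\R)\) for \(1\le p<\infty\), and in the local
Skorokhod \(J_1\) topology.  The difference between \(r_n\) and
\(q_{\theta_n}\) vanishes in \(\mu_n\)-probability and in expected loss.
\end{corollary}

\noindent See Appendix~\ref{app:joint}.

\subsection{Several ordered regimes}

The discussion in \citet{NistorPopescu2026} leaves the case of more than two
cells unproved.  The argument above covers it, including cutoffs that merge
at an atom.  Fix \(k\ge1\) and let
\(\Delta_k=\{\mathbf c\in\Rbar^k:c_1\le\dots\le c_k\}\).  A \emph{chain at}
\(\mathbf c\) is a family
\[
 \emptyset=L_0\subseteq L_1\subseteq\dots\subseteq L_{k+1}=\R,
 \qquad L_i\in\{L_{c_i}^\le,L_{c_i}^<\}\quad(1\le i\le k).
\]
Define
\[
 \uH^{(k)}(\mu,\mathbf c)
 =\min_{\text{chains at }\mathbf c}\ \sum_{j=0}^k
  \cV_G\bigl(\mu|_{L_{j+1}\setminus L_j}\bigr).
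\]

\begin{proposition}[Epi-convergence with several cutoffs]\label{prop:k}
If \(\mu_n\psito\mu\), then \(\uH^{(k)}(\mu_n,\cdot)\) epi-converges to
\(\uH^{(k)}(\mu,\cdot)\) on \(\Delta_k\).
\end{proposition}

\noindent See Appendix~\ref{app:k}.

\section{Discussion}\label{sec:discussion}

The two proofs differ in the order of optimization and passage to the limit.
Optimizing the levels first produces a nonlinear functional of the restricted
measures.  One must then prove that it is continuous, which includes keeping
the centers bounded and treating a vanishing cell separately.  Keeping the
levels as coordinates leaves an ordinary expectation.  A level may escape to
infinity without harm, since \eqref{eq:inf} already allows it.  The pointwise
minimum at the atom is the fixed-level counterpart of the concavity step of
Nistor and Popescu.  The shift \eqref{eq:shift} replaces their lemma on moving
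restrictions, the one-sided limits of the profile, and the diagonal
construction.

The longer argument does give additional information: it identifies the
limiting cost of a divided atom, whereas \eqref{eq:fatou} only bounds that
cost from below.  The bound is all that epi-convergence requires.  Neither
proof gives a rate for the optimal cutoff.

\appendix
\section{Deferred proofs}

Theorem~\ref{thm:epi} does not depend on anything in this appendix.

\subsection{Proof of Corollary~\ref{cor:argmin}}\label{app:argmin}

Apply Theorem~\ref{thm:epi} with \(\mu_n=\mu\).  Part (i) says that
\(\uH(\mu,\cdot)\) is lower semicontinuous, so its minimizers in the compact
space \(\Rbar\) form a nonempty compact set.  If
\(g\le H_G^\le(\mu,\cdot)\) is lower semicontinuous, the sequence in (ii)
gives \(g(c)\le\liminf_ng(c_n)\le\uH(\mu,c)\).

Now let \(\mu_n\psito\mu\).  Part (ii) at a point of \(\cC_G(\mu)\) gives
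\(\limsup_nv(\mu_n)\le v(\mu)\).  Take \((c_n)\) as in the statement, for
instance exact minimizers.  Along any subsequence with \(c_{n_l}\to c\),
part (i) gives
\[
 v(\mu)\le\uH(\mu,c)\le\liminf_lv(\mu_{n_l})
 \le\limsup_lv(\mu_{n_l})\le v(\mu).
\]
Thus \(c\in\cC_G(\mu)\) and \(v(\mu_{n_l})\to v(\mu)\).  By compactness, every
subsequence contains one of this kind, so \(v(\mu_n)\to v(\mu)\).\qed
\backlink{cor:argmin}

\subsection{Proof of Corollary~\ref{cor:joint}}\label{app:joint}

Since \(v(\mu_n)\le\uH(\mu_n,c_n)\le R(\mu_n,\theta_n)\),
Corollary~\ref{cor:argmin} gives \(c_n\to c^\star\) and
\(R(\mu_n,\theta_n)\to v(\mu)\).  Let \((a,b)\in\Rbar^2\) be a cluster point
of \((a_n,b_n)\).  The derivation of \eqref{eq:fatou} used only the
convergence of the levels and cutoffs.  Along the corresponding subsequence
it therefore gives
\[
 \int_{x<c^\star}G(x-a)\,\mu(dx)+\int_{x>c^\star}G(x-b)\,\mu(dx)
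 \le v(\mu)
 =\cV_G(\mu|_{(-\infty,c^\star)})+\cV_G(\mu|_{(c^\star,\infty)}).
\]
Both cells have positive mass, so \(a\) and \(b\) are finite.  Each of them
must then minimize its own integral, and \((a,b)=(a^\star,b^\star)\).
Compactness gives convergence of the whole sequence.

Pointwise convergence of \(r_n\) off \(c^\star\) follows, and bounded
convergence gives the \(L^p_{\rm loc}\) limit.  Put
\(e_n=\max\{|a_n-a^\star|,|b_n-b^\star|\}\).  On a compact interval with
\(c^\star\) in its interior, and for large \(n\), let \(\lambda_n\) fix the
endpoints, send \(c^\star\) to \(c_n\), and be affine on the two pieces.  Then
\[
 \|\lambda_n-\mathrm{id}\|_\infty=|c_n-c^\star|\to0,\qquad
 \|r_n\circ\lambda_n-r\|_\infty\le e_n\to0.
\]
On any other compact interval whose endpoints are continuity points of \(r\),
we eventually have \(\|r_n-r\|_\infty\le e_n\).  This is local \(J_1\)
convergence.

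Finally, \(r_n\) and \(q_{\theta_n}\) can differ only at \(c_n\).  On the
coupling, \(X_n-c_n\to X-c^\star\ne0\) almost surely, so
\(\mu_n(\{c_n\})\to0\).  The two expected losses differ by at most
\(\mu_n(\{c_n\})\,|G(c_n-a_n)-G(c_n-b_n)|\), which tends to zero.\qed
\backlink{cor:joint}

\subsection{Proof of Proposition~\ref{prop:k}}\label{app:k}

Use the quantile coupling and put \(c_0=-\infty\), \(c_{k+1}=+\infty\).  As in
\eqref{eq:inf}, \(\uH^{(k)}\) is the infimum of the expected loss over chains
and levels \(a_0,\dots,a_k\), whether the levels range over \(\R\) or
\(\Rbar\).

\paragraph{Lower bound.}
Let \(\mathbf c_n\to\mathbf c\).  Choose chains at \(\mathbf c_n\) and levels
\(a_{j,n}\) that are optimal within \(1/n\) for \(\mu_n\).  Pass to a
subsequence that realizes the lower limit of the profile values and has
\(a_{j,n}\to a_j\in\Rbar\) for all \(j\).  For \(x\in\R\), let
\(J(x)=\{0\le j\le k:c_j\le x\le c_{j+1}\}\), and let \(j(x)\) be the least
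index in \(J(x)\) that minimizes \(G(x-a_j)\).  Almost surely, the cell
containing \(X_n\) eventually has its index in \(J(X)\).  By \eqref{eq:cont}
and Fatou's lemma, the lower limit of the profile values is at least
\(\E\,G(X-a_{j(X)})\).

The sets \(L_i=\{x:j(x)<i\}\) increase with \(i\).  Moreover, \(x<c_i\) forces
\(j(x)<i\), and \(x>c_i\) forces \(j(x)\ge i\).  Hence they form a chain at
\(\mathbf c\), with \(j(x)=j\) on \(L_{j+1}\setminus L_j\).  Therefore
\(\E\,G(X-a_{j(X)})\ge\uH^{(k)}(\mu,\mathbf c)\).

\paragraph{Recovery.}
Fix a minimizing chain \((L_i)\) for \(\mu\) at \(\mathbf c\).  With \(h_n\)
from \eqref{eq:shift}, put \(c_{i,n}=c_i+h_n\) if \(L_i=L_{c_i}^\le\), and
\(c_{i,n}=c_i-h_n\) otherwise.  If \(c_i=c_{i+1}\) is finite, the inclusion
\(L_i\subseteq L_{i+1}\) gives \(c_{i,n}\le c_{i+1,n}\).  Thus
\(\mathbf c_n\in\Delta_k\) for large \(n\), and the sets \(L_{c_{i,n}}^\le\)
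form a chain at \(\mathbf c_n\).  For the remaining \(n\), take
\(\mathbf c_n=\mathbf c\).  By \eqref{eq:cells}, each event
\(\{X_n\le c_{i,n}\}\) differs from \(\{X\in L_i\}\) by a set of vanishing
probability.  For fixed real levels, the losses \(Y_n\) of these chains
therefore converge in probability to the loss \(Y\) of \((L_i)\), and
\(Y_n\le C\psi(X_n)\) with \(C=\max_jC_{a_j}\).  Fatou's lemma for
\(C\psi(X_n)-Y_n\) gives
\(\limsup_n\uH^{(k)}(\mu_n,\mathbf c_n)\le\E Y\).  The infimum of the right
side over the levels is \(\uH^{(k)}(\mu,\mathbf c)\).\qed
\backlink{prop:k}

\end{document}
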